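# The shape of a diffusion map determines the diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A diffusion map replaces a Markov process by a set of points whose mutual distances are the diffusion distances. We ask how much of the process survives in the shape of this set, once the coordinate axes, the origin and the distribution of the points are forgotten. For a diffusion on a closed weighted Riemannian manifold, all of it does: the diffusion distance at a single time, viewed as an abstract metric, determines the stationary measure and the generator among all reversible Markov semigroups. If the metric is known only up to a factor, the only freedom is to add teleportation as in PageRank. It follows that non-collapsed Gromov–Hausdorff convergence of the diffusion distances of finite chains, with the number of steps tending to infinity, forces convergence of their stationary measures and spectra. Uniqueness fails for every fixed number of discrete steps. It also fails for reflected Brownian motion on an interval.

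*Keywords:* Diffusion distance; Markov semigroups; Heat kernel; Inverse problems; Rigidity; Spectral convergence

## 1. Introduction

Many methods of data analysis end by handing a table of distances to another algorithm. The diffusion maps of Coifman and Lafon [1] are a leading example. A reversible random walk is built on the data and run for a time $t$, and two points are compared through the distance $D_t$ between the laws of the walks started there. The walk mixes the geometry of the data with their statistics, and the curves in [1, Fig. 4] show how a nonuniform density can deform the embedded set. It is natural to ask whether this deformation can be read backwards. Can two different diffusions produce the same shape?

Several theorems recover a space from its diffusion. Bérard, Besson and Gallot [2] show that the heat kernel embedding at one time determines a closed manifold, when embeddings are compared in their eigenfunction coordinates. An order isomorphism that intertwines two heat semigroups comes from an isometry [3]; see [4] for graphs and [5] for weighted manifolds. More recently, Assaad [6] recovered manifolds and RCD spaces from two tensors at a single time, namely the second and fourth moments of the embedded measure. Pal [7] recovered a metric and a sampling density from a graph Laplace operator at one bandwidth. In each case the data contain more than distances: an operator, moments of the measure, or an origin and principal axes.

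The distinction matters. The effective resistance, for instance, determines an energy form but says nothing about the reference measure [8]. For the diffusion distance, we will see that *every* fully supported probability measure carries a symmetric semigroup with the prescribed $D_t$. The only possible obstruction is that its transition kernel might take negative values.

In this paper, we show that on a closed manifold this obstruction eliminates every measure but one. No regularity is assumed of the competitor: its measure may be singular and its paths may jump. To our knowledge, the result is new even when the competitor is the heat flow of a second smooth manifold. It also gives a converse to consistency theorems such as [1,9,10]. These start from a sampling model and a kernel, whereas we start from the limiting shape alone.

Section 2 constructs the semigroups with a prescribed diffusion distance, and Section 3 states the rigidity theorem. Section 4 gives the counterexample on an interval. Section 5 treats discrete time and finite data sets. The longer proofs are in the appendices.

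## 2. Semigroups with a prescribed diffusion distance

### 2.1. Diffusion distances

A *reversible Markov semigroup* on a probability space $(X,\pi)$ is a strongly continuous semigroup $(Q_s)_{s\ge0}$ of self-adjoint, positivity preserving operators on $L^2(\pi)$ with $Q_s1=1$. When $Q_t$ is Hilbert–Schmidt, with kernel $q_t$ relative to $\pi$, its diffusion distance is
$$D^Q_t(x,y)=\|q_t(x,\cdot)-q_t(y,\cdot)\|_{L^2(\pi)} .$$
This is the definition of [1, Section 2.4], written relative to the stationary measure. It applies equally to the powers of a reversible Markov chain.

Let $(\mathcal M,g)$ be a compact connected $C^\infty$ Riemannian manifold of dimension $d\ge1$. Let $\mu=w\,dV$ be a probability measure with $w$ smooth and positive, and write $\mu(f)=\int f\,d\mu$. The operator
$$Lf=-w^{-1}\operatorname{div}(w\nabla f),$$
with Neumann conditions if there is a boundary, has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and real eigenfunctions $\phi_k$, orthonormal in $L^2(\mu)$. Its heat kernel is $p_s(x,y)=\sum_k e^{-s\lambda_k}\phi_k(x)\phi_k(y)$. We fix $t>0$. The untruncated diffusion map and the diffusion distance are
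$$\Psi(x)=\big(e^{-t\lambda_k}\phi_k(x)\big)_{k\ge1}\in\ell^2,\qquad D_t(x,y)=\|\Psi(x)-\Psi(y)\| .$$

### 2.2. Construction from a trial measure

Suppose that we are given only the metric $cD_t$, for some $c>0$. We can guess a measure and apply classical multidimensional scaling [11].

1. Choose a Borel probability measure $\nu$ of full support on $\mathcal M$, and let $m=\int\Psi\,d\nu$.
2. Form the kernel
$$K_\nu(x,y)=1+c^2\langle\Psi(x)-m,\Psi(y)-m\rangle .$$
The second term is obtained from $-\frac12c^2D_t^2$ by subtracting the $\nu$-mean in each variable, so it depends only on $\nu$ and the metric.
3. View $K_\nu$ as an operator on $L^2(\nu)$, and set $Q^\nu_s=K_\nu^{\,s/2t}$.

**Proposition 1.** *The family $Q^\nu$ is a strongly continuous self-adjoint semigroup that fixes the constants, and its diffusion distance at time $t$ is $cD_t$.*

*Conversely, let $Q$ be a reversible Markov semigroup on $(X,\pi)$ with $Q_t$ Hilbert–Schmidt. Let $F:X\to\mathcal M$ be measurable, and assume that*
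$$D^Q_t(x,y)=c\,D_t(Fx,Fy)\ \text{ for a.e. }(x,y),\qquad \nu=F_*\pi\text{ has full support}.\tag{1}$$
*Then $Uf=f\circ F$ is unitary from $L^2(\nu)$ onto $L^2(\pi)$, and $Q_s=UQ_s^\nu U^{-1}$.*

See Appendix A for the proof. Condition (1) says that, up to null sets, the diffusion map of $Q$ is a rescaled dense copy of $\Psi(\mathcal M)$. Our question has become: for which $\nu$ and $c$ does $Q^\nu$ preserve positivity?

## 3. Rigidity on closed manifolds

### 3.1. The general case

**Theorem 2.** *Assume that $\mathcal M$ has no boundary, and let $Q$, $F$ and $c$ satisfy (1). Then $F_*\pi=\mu$, $c\le1$, and*
$$U^{-1}Q_sUf=c^{s/t}\,e^{-sL}f+\big(1-c^{s/t}\big)\mu(f)\qquad(s\ge0).\tag{2}$$
*In particular, if $c=1$, then $F$ identifies $Q$ with $e^{-sL}$.*

Every $c\le1$ occurs. Formula (2) describes the diffusion restarted from $\mu$ at rate $t^{-1}\log(1/c)$, which is the teleportation used in PageRank [12]. The theorem also characterizes $\mu$ in metric terms: it is the only fully supported probability measure for which all positive powers of $K_\nu$ preserve positivity.

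The proof occupies Appendix B, and runs as follows. The unknown generator is self-adjoint in two spaces: $L^2(\nu)$, and the Hilbert space in which the embedded set lies. Positivity makes it the sum of a diffusion, a drift and jumps. The second symmetry forces its diffusion part to be at least as strong as that of $L$. This yields a Bernstein inequality in $L^2(\nu)$ for sums of eigenfunctions of $L$, and single eigenfunctions nearly attain equality on average. The first variation of this inequality shows that $d\nu/d\mu$ is harmonic.

### 3.2. The case of two manifolds

**Corollary 3.** *Let $(\mathcal M,g,\mu)$ and $(\mathcal M',g',\mu')$ be closed connected weighted manifolds. Let $F:\mathcal M'\to\mathcal M$ be a bijection with $D'_{t'}(x,y)=cD_t(Fx,Fy)$ for all $x,y$. Then $c=1$, $F$ is a diffeomorphism, and*
$$F^*(g/t)=g'/t',\qquad F_*\mu'=\mu .$$

**Proof.** Replacing $g'$ by $(t/t')g'$, we may assume that $t'=t$. Diffusion distances induce the manifold topologies, so $F$ is a homeomorphism and Theorem 2 applies. By (2), both $F$ and $F^{-1}$ pull eigenfunctions back to eigenfunctions. Finitely many eigenfunctions embed each manifold, so both maps are smooth. The generator of (2) is local only if $c=1$. Then $L'U=UL$, and comparing principal symbols gives $F^*g=g'$. □

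Thus the isometries of $(\mathcal M,D_t)$ are exactly the Riemannian isometries that preserve $\mu$.

### 3.3. The case of the $\alpha$-normalized diffusions

For data with smooth positive density $q$, the limiting generator in [1, Theorem 2] is $L$ with $w$ proportional to $q^{2-2\alpha}$. On a closed manifold, with $t$ and $\alpha\ne1$ given, the bare shape of the diffusion map therefore determines both $g$ and $q$. No change of geometry can imitate a change of density.

## 4. Diffusions with a boundary

Theorem 2 fails on the simplest manifold with boundary.

**Theorem 4.** *Let $\mathcal M=[0,\pi]$, $d\mu=dx/\pi$ and $L=-d^2/dx^2$ with Neumann conditions. For every sufficiently large $t$, there is a reversible Markov semigroup on $[0,\pi]$ with stationary measure $\frac12(\mu+\delta_0)$ whose diffusion distance at time $t$ is exactly $D_t$.*

Its generator is computed in Appendix C. Besides the second derivative, it has jumps inside the interval, and jumps from $x$ to $0$ at a rate comparable to $x^{-2}$. In equilibrium half of the mass sits at one endpoint, and the diffusion distance at time $t$ does not detect this.

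## 5. Discrete time and finite data sets

In this section $\mathcal M$ is closed and $c=1$. Theorem 2 uses positivity at arbitrarily small times, and no fixed number of steps can replace this.

**Proposition 5.** *For each $N\ge1$ there is $\eta>0$ with the following property. Every probability measure $\nu$ with $e^{-\eta}\mu\le\nu\le e^{\eta}\mu$ is stationary for a reversible Markov chain on $\mathcal M$ whose diffusion distance after $N$ steps is $D_t$.*

This is proved in Appendix A. For data, however, the number of steps is of order $t/\varepsilon$, where the kernel scale $\varepsilon$ tends to zero. Rigidity returns in this limit.

**Theorem 6.** *Let $(X_n,P_n,\pi_n)$ be finite reversible Markov chains, and let $D^{(n)}$ be their diffusion distances after $N_n$ steps, where $N_n\to\infty$. Suppose that maps $F_n:X_n\to\mathcal M$ satisfy*
$$\max_{x,y}\big|D^{(n)}(x,y)-D_t(F_nx,F_ny)\big|\to0,\qquad \liminf_n\pi_n(F_n^{-1}O)>0$$
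*for every nonempty open set $O$. Then:*

- *$(F_n)_*\pi_n\to\mu$ weakly;*
- *for each $k\ge0$, the eigenvalue of index $k$ of $P_n^{2N_n}$, in decreasing order, tends to $e^{-2t\lambda_k}$;*
- *for $s>0$, $j_n=\lceil sN_n/2t\rceil$ and $f,h\in C(\mathcal M)$,*
$$\big\langle P_n^{2j_n}(f\circ F_n),h\circ F_n\big\rangle_{\pi_n}\to\langle e^{-sL}f,h\rangle_\mu .$$

**Proof.** Pass to a subsequence along which $(F_n)_*\pi_n\to\nu$. The second hypothesis gives $\nu$ full support. The kernel of $K_n=P_n^{2N_n}$ relative to $\pi_n$ is $1$ plus the double centering of $-\frac12(D^{(n)})^2$. It therefore equals $K_\nu(F_nx,F_ny)+o(1)$, uniformly. Hence
$$\langle\varphi(K_n)(f\circ F_n),h\circ F_n\rangle_{\pi_n}\to\langle\varphi(K_\nu)f,h\rangle_\nu$$
for polynomials $\varphi$, and then for continuous $\varphi$.

Now $P_n^{2j_n}=K_n^{j_n/N_n}$, and $z^{j_n/N_n}\to z^{s/2t}$ uniformly on $[0,1]$. So the inner products in the third assertion tend to $\langle Q^\nu_sf,h\rangle_\nu$. They are nonnegative when $f,h\ge0$. Thus $Q^\nu$ preserves positivity, and Theorem 2 gives $\nu=\mu$. This proves the first and third assertions for the whole sequence.

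Finally, the convergence of the kernels gives $\operatorname{Tr}K_n^l\to\operatorname{Tr}e^{-2tlL}$ for $l\ge2$. The measures $\sum z^2\delta_z$, summed over the eigenvalues, then converge weakly on $[0,1]$. This gives the second assertion. □

Nothing is assumed here about how the chains were built.

## 6. Conclusion

On a closed manifold, one diffusion distance contains the geometry, the stationary measure, and the diffusion distances at all other times. This is a consequence of positivity in continuous time, and it can fail in the presence of a boundary.

Our arguments concern the untruncated map and give no rate in Theorem 6. We also leave open whether the restriction of $D_t$ to an open subset determines the whole manifold.

## Appendix A. Spectral description of the trial semigroups

Here $\mathcal M$ may have a boundary. Put $T=2t$ and $\hat f_k=\mu(f\phi_k)$. Let $\mathcal H\subset C^\infty(\mathcal M)$ consist of the functions with
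$$\|f\|_H^2=\sum_{k\ge1}e^{T\lambda_k}\hat f_k^2<\infty ,$$
and let $H$ be the Hilbert space $\mathcal H/\mathbb R$. We identify $\ell^2$ with $H$ through the orthonormal basis $e_k=e^{-t\lambda_k}\phi_k$. Then $\langle f,\Psi(x)\rangle_H=f(x)-\mu(f)$.

Define $R:H\to L^2(\nu)$ by $Rf=f-\nu(f)=\langle f,\Psi(\cdot)-m\rangle_H$. This operator is Hilbert–Schmidt. It is injective because $\nu$ has full support. Its range is dense in $1^\perp$ because $\mathcal H$ is dense in $C(\mathcal M)$. Set
$$A=c^2R^*R,\qquad\text{so that}\qquad\langle Af,f\rangle_H=c^2\operatorname{Var}_\nu f .$$
Let $(v_l)_{l\ge1}$ be an orthonormal eigenbasis of $A$, with eigenvalues $e^{-T\gamma_l}$. The functions $u_l=ce^{t\gamma_l}Rv_l$ belong to $\mathcal H$ and form an orthonormal basis of $1^\perp\subset L^2(\nu)$. Moreover,
$$\|f\|_H^2=c^2\sum_{l\ge1}e^{T\gamma_l}\langle f,u_l\rangle_\nu^2\qquad(f\in\mathcal H).\tag{A.1}$$

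**Proof of Proposition 1.** We have $K_\nu f=\nu(f)+c^2RR^*f$. Hence $Q_s^\nu=e^{-sG}$, where $G1=0$ and $Gu_l=\gamma_lu_l$. The squared diffusion distance at time $t$ is
$$\sum_le^{-T\gamma_l}\big(u_l(x)-u_l(y)\big)^2=c^2\sum_l\langle v_l,\Psi(x)-\Psi(y)\rangle_H^2=c^2D_t(x,y)^2 .$$

For the converse, the vectors $q_t(x,\cdot)$ have mean $1$ and centered Gram kernel $q_{2t}-1$. Double centering in (1) gives $q_{2t}(x,y)=K_\nu(Fx,Fy)$ a.e., that is, $Q_{2t}=UK_\nu U^*$. By the spectral theorem $Q_{2t}$ is injective. Hence so is $U^*$, and the isometry $U$ is onto. Taking powers finishes the proof. □

Let $\mathcal D$ be the linear span of $1$ and the $u_l$. It is dense in $\mathcal H$, hence in $C(\mathcal M)$. When $\mathcal M$ is closed, it is also dense in $C^2(\mathcal M)$.

**Lemma 7.** *The semigroup $Q^\nu$ preserves positivity if and only if, for all $f\in\mathcal D$ and $x\in\mathcal M$,*
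$$f\ge0\ \text{ and }\ f(x)=0\quad\Longrightarrow\quad Gf(x)\le0 .\tag{A.2}$$

**Proof.** If $Q^\nu$ preserves positivity and $f\ge0$, the continuous function $Q_s^\nu f$ is nonnegative a.e., hence everywhere. Differentiating at $s=0$ gives (A.2).

Conversely, assume (A.2). If $f\in\mathcal D$ and $f+\varepsilon Gf\ge0$ with $\varepsilon>0$, evaluation at a minimum of $f$ shows that $f\ge0$. So $e^{-sG}=\lim_n(I+sG/n)^{-n}$ preserves positivity on each $\operatorname{span}(1,u_1,\dots,u_l)$. The nonnegative elements of $\mathcal D$ are dense in the positive cone of $L^2(\nu)$. □

We will twice use the Löwner–Heinz inequality [13]: if $0\le A_1\le A_2$ and $0<\theta\le1$, then $A_1^\theta\le A_2^\theta$.

**Proof of Proposition 5.** Let $\theta=1/2N$, and let $A_0=e^{-TL}$ on $H$. The kernel of $Q^\nu_{t/N}$ is
$$1+\big\langle A^{\theta-1}(\Psi(x)-m),\Psi(y)-m\big\rangle_H ,$$
in the sense of quadratic forms. Comparing variances gives $e^{-\eta}A_0\le A\le e^\eta A_0$. By Löwner–Heinz and inversion, the forms of $A^{\theta-1}$ and $A_0^{\theta-1}$ have the same domain and agree within a factor $e^{\pm\eta}$. In the norm of the latter form, $\Psi$ is bounded and $m=\int\Psi\,d(\nu-\mu)=O(\eta)$. The kernel is therefore $p_{t/N}(x,y)+O(\eta)$ uniformly, and is positive for small $\eta$. It defines the required chain. □

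## Appendix B. High-frequency analysis of the generator

We prove Theorem 2. By Proposition 1, we may assume that $Q=Q^\nu$ and that it preserves positivity. We rescale $g$ so that $T=1$.

We use two standard tools on a closed manifold. The first is the short-time expansion of the heat kernel, which may be differentiated [14, Chapter 2]. As $s\to0$, it gives $p_s(x,y)\to0$ for $x\ne y$, and
$$(4\pi s)^{d/2}p_s(x,x)\to\frac1w\ \text{ in }C^2,\qquad 2s(4\pi s)^{d/2}\sum_ke^{-s\lambda_k}\,d\phi_k\otimes d\phi_k\to\frac gw .\tag{B.1}$$
Taking $s=\tau^{-2}$ in the expansion also gives, for $\tau\ge1$,
$$\sum_{\lambda_k\le\tau^2}|\nabla^i\phi_k(x)|^2\le C\tau^{d+2i}\qquad(i=0,1,2).\tag{B.2}$$

The second is the semiclassical calculus with parameter $1/\tau$ [15, Chapter 14]. For $\chi\in C_c^\infty(\mathbb R)$, the operator $\chi(\tau^{-2}L)$ is pseudodifferential of order $-\infty$, with principal symbol $\chi(|\xi|^2)$. If a product $Z$ of semiclassical operators contains such a factor and has principal symbol $z$, then
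$$\operatorname{Tr}Z=(\tau/2\pi)^d\Big(\int_{T^*\mathcal M}z\,dx\,d\xi+o(1)\Big).\tag{B.3}$$
Below, $\Pi$ is the orthogonal projection of $L^2(\mu)$ onto the span of the $\phi_k$ with $0<\lambda_k\le\tau^2$. Its rank is $O(\tau^d)$.

The first lemma adapts Hunt's barrier argument for convolution semigroups [16].

**Lemma 8.** *The semigroup $Q$ is a strongly continuous contraction semigroup on $C(\mathcal M)$. The domain of its generator contains $C^2(\mathcal M)$, and $\|Gf\|_\infty\le C\|f\|_{C^2}$.*

**Proof.** The first statement holds because $Q_s$ preserves $\mathcal D$ and contracts the supremum norm. The generator is closed, so it suffices to prove the estimate on $\mathcal D$.

By density, there is an embedding $\iota:\mathcal M\to\mathbb R^n$ with components in $\mathcal D$. Put $r_x=|\iota-\iota(x)|^2$. For $f\in C^2$, let
$$\ell_xf=f(x)+\xi\cdot(\iota-\iota(x)),$$
where $\xi$ is the vector tangent to $\iota(\mathcal M)$ at $\iota(x)$ for which $f-\ell_xf$ is critical at $x$. Then $|\xi|\le C|\nabla f(x)|$, and Taylor's formula gives
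$$|f-\ell_xf|\le C_0\|f\|_{C^2}\,r_x .$$

Choose $\psi\in\mathcal D$ such that $\epsilon=\psi-|\iota|^2$ has $\|\epsilon\|_{C^2}\le1/(2C_0)$, and set $\zeta_x=r_x+\epsilon-\ell_x\epsilon$. Then $\zeta_x\ge r_x/2$ and $\zeta_x(x)=0$. Also, $\zeta_x$ is a combination of $1,\iota_1,\dots,\iota_n,\psi$ with bounded coefficients, so $|G\zeta_x|\le C$.

For $f\in\mathcal D$, apply (A.2) to $2C_0\|f\|_{C^2}\zeta_x\pm(f-\ell_xf)$. This gives $|G(f-\ell_xf)(x)|\le C\|f\|_{C^2}$. The same bound is clear for $G\ell_xf$. □

Thus (A.2) holds on $C^2$. By Courrège's description of the operators with this property [17], and since $G1=0$,
$$-Gf(x)=\langle a_x,\nabla^2f(x)\rangle+\beta_x\cdot\nabla f(x)+\int(f-\ell_xf)(y)\,J(x,dy).\tag{B.4}$$
Here $a_x$ is a nonnegative quadratic form on $T_x^*\mathcal M$, $\beta_x$ is a vector, and $J(x,\cdot)$ is a positive measure on $\mathcal M\setminus\{x\}$. Testing on $r_x$ bounds $a_x$ and $\int r_x\,J(x,dy)$ uniformly in $x$. Testing on the $\iota_i$ then bounds $\beta_x$.

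The kernel $J$ is measurable, since $\int\psi(x,y)J(x,dy)=-G[\psi(x,\cdot)](x)$ is continuous in $x$ for smooth $\psi$ vanishing near the diagonal. Finally, for smooth $f$,
$$a_x(df,df)=\inf_{\eta>0}\Big(-\tfrac12G\big[e^{-r_x/\eta}(f-f(x))^2\big](x)\Big).$$
As an infimum of continuous functions, this is upper semicontinuous in $x$.

**Lemma 9.** *We have $a_x(\xi,\xi)\ge|\xi|^2$ for every $(x,\xi)\in T^*\mathcal M$.*

**Proof.** For $j,k\ge1$, let $B_{jk}=\int\phi_j\,G\phi_k\,d\mu$. On $\mathcal H$ modulo constants, $Q_s$ acts as $A^s$. By Lemma 8,
$$b_{jk}:=\lim_{s\to0}s^{-1}\langle(I-A^s)e_k,e_j\rangle_H=e^{(\lambda_j-\lambda_k)/2}B_{jk}.$$
The matrix $b$ is symmetric. Hence $b_{jk}$ lies between $B_{jk}$ and $B_{kj}$, and
$$|b_{jk}-B_{jk}|\le|B_{jk}-B_{kj}|.\tag{B.5}$$

The Sobolev inequality gives $\operatorname{Var}_\nu f\le\|f-\mu(f)\|_\infty^2\le C\sum_k\lambda_k^d\hat f_k^2$. In other words, $A\le CL^de^{-L}$ on $H$. Apply Löwner–Heinz with exponent $s$ and let $s\to0$. On finitely supported vectors we obtain
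$$b\ge\operatorname{diag}\big(\lambda_k-\log(C\lambda_k^d)\big).\tag{B.6}$$

We next show that $B$ is nearly symmetric. Given $\eta>0$, choose a smooth symmetric tensor $\tilde a$ with $\|a-\tilde a\|_{L^2(\mu)}\le\eta$. The operator $\tilde Gf=-w^{-1}\operatorname{div}(w\,\tilde a\,df)$ is symmetric in $L^2(\mu)$. Let $\Phi=(\phi_k)_{0<\lambda_k\le\tau^2}$, viewed as a vector-valued function. By (B.2),
$$|\Phi-\ell_x\Phi|\le C\tau^{2+d/2}\min(r_x,1/\tau).$$
So (B.4) gives
$$\tau^{-2-d/2}\,|(G-\tilde G)\Phi(x)|\le C|a_x-\tilde a_x|+C\int\min(r_x,1/\tau)\,J(x,dy)+C_\eta/\tau .$$
The integral is bounded uniformly in $x$ and tends to zero for each $x$. Squaring and integrating against $\mu$, we get
$$\|(G-\tilde G)\Pi\|_{HS}\le(C\eta+o(1))\,\tau^{2+d/2}.$$
A bound of this form follows for $\Pi(B-B^{\mathsf T})\Pi$, and then, by (B.5), for $\Pi(b-\tilde G)\Pi$. Together with (B.6), this yields a symmetric matrix $E$ with
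$$\Pi(\tilde G-L)\Pi\ge-E,\qquad\|E\|_{HS}\le(C\eta+o(1))\,\tau^{2+d/2}.$$

Take real $\chi\in C_c^\infty(0,1)$ and $\sigma\in C_c^\infty(T^*\mathcal M)$, and let $S=\chi(\tau^{-2}L)\operatorname{Op}_{1/\tau}(\sigma)$. Then $S=\Pi S$ and $\|SS^*\|_{HS}=O(\tau^{d/2})$. We have $\operatorname{Tr}S^*(\tilde G-L)S\ge-\|E\|_{HS}\|SS^*\|_{HS}$, so (B.3) gives
$$\int\chi(|\xi|^2)^2\sigma^2\,\big(\tilde a(\xi,\xi)-|\xi|^2\big)\,dx\,d\xi\ge-C_{\chi,\sigma}\,\eta .$$
Let $\eta\to0$. Since $\chi$ and $\sigma$ are arbitrary, the inequality of the lemma holds for $\mu$-almost every $x$. Upper semicontinuity extends it from this dense set to every $x$. □

The last step is needed because $\nu$ might still be singular. We now return to $L^2(\nu)$. Write $\delta f=f(y)-f(x)$ and $\mathcal J(dx,dy)=\nu(dx)J(x,dy)$. For smooth $f$ and $h$, apply (B.4) to $(f-f(x))(h-h(x))$ and integrate. Since $G$ is symmetric in $L^2(\nu)$ and $\nu(G(fh))=0$, we obtain
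$$\int f\,Gh\,d\nu=\int a(df,dh)\,d\nu+\frac12\iint\delta f\,\delta h\,d\mathcal J .\tag{B.7}$$
On $E_k=\operatorname{span}\{\phi_j:\lambda_j\le\lambda_k\}$, define
$$\mathcal B_k(f,h)=\int(\lambda_kfh-\nabla f\cdot\nabla h)\,d\nu+c^{-2}\int fh\,d\mu .$$

**Lemma 10.** *For $f\in E_k$,*
$$\mathcal B_k(f,f)\ge\int\big(a(df,df)-|df|^2\big)\,d\nu+\frac12\iint(\delta f)^2\,d\mathcal J\ge0.\tag{B.8}$$
*Moreover, for $0<s\le1$,*
$$\sum_ke^{-s\lambda_k}\mathcal B_k(\phi_k,\phi_k)\le Cs^{-d/2}.\tag{B.9}$$

**Proof.** Use $\gamma_l\le\lambda_k+e^{\gamma_l-\lambda_k}$ and (A.1). For $f\in E_k$ this gives
$$\int f\,Gf\,d\nu\le\lambda_k\,\nu(f^2)+c^{-2}e^{-\lambda_k}\|f\|_H^2\le\lambda_k\,\nu(f^2)+c^{-2}\mu(f^2).$$
Now (B.8) follows from (B.7) and Lemma 9.

Since $\lambda_k\phi_k^2-|\nabla\phi_k|^2=\frac12L(\phi_k^2)$, the sum in (B.9) equals
$$\frac12\int L\big[x\mapsto p_s(x,x)\big]\,d\nu+c^{-2}\operatorname{Tr}e^{-sL}.$$
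By (B.1), this is $O(s^{-d/2})$. □

The $C^2$ bound used here is the one that fails near a boundary.

**Lemma 11.** *We have $\nu=\rho\mu$ with $\rho\in W^{1,1}(\mathcal M)$.*

**Proof.** Insert (B.8), with $f=\phi_k$, into (B.9). Multiply by $s^{1+d/2}$ and let $s\to0$. Fatou's lemma and (B.1) show that the nonnegative form $a-g^{-1}$ has zero trace $\nu$-a.e., so it vanishes $\nu$-a.e. Multiplying instead by $s^{d/2}$ gives
$$\iint\big(w(x)^{-1}+w(y)^{-1}\big)\,d\mathcal J<\infty .$$
Thus $\mathcal J$ is finite. It is also symmetric, because $\int f\,Gh\,d\nu=-\iint f(x)h(y)\,d\mathcal J$ when $f$ and $h$ have disjoint supports. So (B.7) becomes
$$\int\nabla f\cdot\nabla h\,d\nu=\int f\,\tilde h\,d\nu,\qquad\tilde h(x)=Gh(x)+\int\delta h\,J(x,dy),$$
with $\tilde h\in L^1(\nu)$.

Every smooth vector field has the form $Y=\sum_i y_i\nabla\iota_i$ with smooth $y_i$. Apply the last identity to the pairs $(y_if,\iota_i)$ and sum. We find $z_Y\in L^1(\nu)$ such that $\int Yf\,d\nu=\int fz_Y\,d\nu$ for all smooth $f$.

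In a chart, the first derivatives of the distribution $\nu$ are therefore locally finite measures, absolutely continuous with respect to $\nu$. A distribution whose first derivatives are measures is a $BV_{\rm loc}$ function. Hence $\nu$ has a density, and then so do its derivatives. □

**Lemma 12.** *The function $\rho$ is constant.*

**Proof.** Fix $h\in C^\infty(\mathcal M)$ and a nonzero real $\chi\in C_c^\infty(0,1)$. Put $h_{jk}=\mu(h\phi_j\phi_k)$ and $\chi_k=\chi(\lambda_k/\tau^2)$. For $i=1,2$, let $\Theta_i$ be the operator on $L^2(\mu)$ with matrix
$$(\Theta_i)_{jk}=\chi_j\chi_k\,(\lambda_k-\lambda_j)_+^i\,h_{jk}.$$
We claim that $\|\Theta_i\|\le C\tau^i$. Set $z_{jk}=(\lambda_k-\lambda_j)/\tau$. On the range of $\Pi$, the matrix $(1+z_{jk}^4)h_{jk}$ represents $\Pi(h+\tau^{-4}\operatorname{ad}_L^4h)\Pi$. Its norm is bounded, because the fourfold commutator $\operatorname{ad}_L^4h$ is a differential operator of order at most four. The function $z_+^i/(1+z^4)$ lies in $H^1(\mathbb R)$, so its Fourier transform is integrable. Multiplying the entries of a matrix by $e^{\sqrt{-1}\,rz_{jk}}$ is a unitary conjugation. Fourier inversion in $r$ proves the claim.

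In what follows, sums run over $\lambda_k\le\tau^2$. Let $f_k=\Theta_1\phi_k$. Then $f_k\in E_k$, $\mu(f_k\phi_k)=0$, and $(\lambda_k-L)f_k=\Theta_2\phi_k$. The claim and (B.2) give the pointwise bounds
$$\sum_kf_k^2\le C\tau^{d+2},\qquad\sum_k\big(|\nabla f_k|^2+|(\lambda_k-L)f_k|^2\big)\le C\tau^{d+4}.\tag{B.10}$$
By Lemma 11 we may integrate by parts:
$$\mathcal B_k(f,u)=\int\Big(\rho f\,(\lambda_k-L)u+f\,\nabla u\cdot\nabla\rho+c^{-2}fu\Big)\,d\mu .\tag{B.11}$$
Hence $\sum_k\mathcal B_k(f_k,f_k)\le C\tau^{d+3}$. Also $\sum_k\mathcal B_k(\phi_k,\phi_k)\le C\tau^d$, by Lemma 10 with $s=\tau^{-2}$. The forms $\mathcal B_k$ are nonnegative, so Cauchy–Schwarz gives
$$\Big|\sum_k\mathcal B_k(f_k,\phi_k)\Big|\le C\tau^{d+3/2}.$$
By (B.11), this says that
$$\int V_\tau\cdot\nabla\rho\,d\mu=O(\tau^{-1/2}),\qquad\text{where }V_\tau=\tau^{-d-2}\sum_kf_k\nabla\phi_k .\tag{B.12}$$

The fields $V_\tau$ are uniformly bounded, by (B.2) and (B.10). We compute their weak limit. For a smooth vector field $Y$, viewed as an operator on $L^2(\mu)$,
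$$\tau^{d+2}\int V_\tau\cdot Y\,d\mu=\operatorname{Tr}(\Theta_1^*Y)=\tfrac12\operatorname{Tr}\big((\Theta_1-\Theta_1^*)^*Y\big)+O(\tau^{d+1}),$$
because $Y+Y^*$ is multiplication by a smooth function. Taking this difference removes the positive part from the definition of $\Theta_1$:
$$\Theta_1-\Theta_1^*=\chi(\tau^{-2}L)\,[h,L]\,\chi(\tau^{-2}L),\qquad[h,L]=2\nabla h\cdot\nabla-Lh .$$
Therefore (B.3) gives
$$\int V_\tau\cdot Y\,d\mu\to(2\pi)^{-d}\int\chi(|\xi|^2)^2\,\xi(\nabla h)\,\xi(Y)\,dx\,d\xi=\kappa\int\nabla h\cdot Y\,dV,$$
with $\kappa>0$. By uniform boundedness, this limit holds for every $Y\in L^1$.

Take $Y=\nabla\rho$ and compare with (B.12). We get $\int\nabla h\cdot\nabla\rho\,dV=0$ for all smooth $h$. Thus $\rho$ is harmonic in the sense of distributions, hence constant. □

**Proof of Theorem 2.** Lemma 12 gives $\nu=\mu$. Then $m=0$ and $K_\nu=1+c^2(p_{2t}-1)$, and taking powers gives (2). In particular,
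$$Gf=Lf-t^{-1}(\log c)\,\big(f-\mu(f)\big).$$
Apply (A.2) to a nonzero smooth $f\ge0$ that vanishes near $x$. This gives $\log c\le0$. □

## Appendix C. The generator on the interval

We take $c=1$, $\nu=\frac12(\mu+\delta_0)$ and $T=2t\ge1$, and verify (A.2) for large $T$. Constants are independent of $T$. For $n\ge0$, let
$$d_n(x)=1+2\sum_{k=1}^n\cos kx,\qquad Y_n(x,y)=\frac{d_n(x)d_n(y)}{2n+2}.$$
For $u\in\mathbb R$, define the smoothed versions
$$\theta_k(u)=\frac1{1+e^{T(k^2-u)}},\qquad S_u(x)=1+2\sum_{k\ge1}\theta_k(u)\cos kx,\qquad Z_u(x,y)=\frac{S_u(x)S_u(y)}{1+S_u(0)} .$$
Let $n(u)$ be the number of $k\ge1$ with $k^2<u$. For $x>0$, put
$$j(x,y)=\frac12\int_0^1\sum_{n\ge0}z^nd_n(x)d_n(y)\,dz,\qquad e(x,y)=\int_{\mathbb R}\big(Y_{n(u)}-Z_u\big)(x,y)\,du .$$
The last integral is summed over the intervals $I_n$, $n\ge1$, on which $n^2$ is the nearest positive square to $u$. We first estimate these two kernels.

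**Lemma 13.** *Let $x>0$ and $\delta=\max(x,y)$. The series defining $e(x,\cdot)$ converges in $L^2(\mu)$, and*
$$j\ge\frac1{256\,\delta},\qquad\int j\,d\mu(y)\le\frac{\log2}{2\sin^2(x/2)},\qquad e\ge-\frac C{T\delta},\qquad\Big|\int e\,d\mu(y)\Big|\le\frac C{Tx}.$$

**Proof.** Let $c_\pm=\cos\frac{x\pm y}2$. Since $d_n(x)=\sin((n+\frac12)x)/\sin(x/2)$, summing geometric series gives
$$\sum_{n\ge0}z^nd_n(x)d_n(y)=\frac{(1-z)\big((1+z)^2+4zc_+c_-\big)}{\big((1+z)^2-4zc_+^2\big)\big((1+z)^2-4zc_-^2\big)} .$$
This is at least $(1-z)^3/16$, so $j\ge1/128$. If $\delta\le\frac12$ and $\delta\le1-z\le2\delta$, it is at least $1/(64\delta^3)$, so $j\ge1/(128\delta^2)$. The first bound follows. The second follows from
$$\sum_{n\ge0}z^nd_n(x)=\frac{1+z}{(1-z)^2+4z\sin^2(x/2)}\le\frac1{(1+z)\sin^2(x/2)} .$$

We turn to $e$. Since $|S_u|\le S_u(0)$, we have $|\partial Z_u/\partial\theta_k|\le6$ for all nonnegative values of the $\theta_k$. Also $|\theta_k-1_{u>k^2}|\le e^{-T|u-k^2|}$. In the integral over $I_n$, replace $\theta_k$ by $1$ for $k<n$ and by $0$ for $k>n$. Then extend this integral to $\mathbb R$, using $Y_{n-1}$ for $u<n^2$ and $Y_n$ for $u>n^2$. The total error, summed over $n$, is at most
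$$12\sum_k\int_{\mathbb R\setminus I_k}e^{-T|u-k^2|}\,du=O(1/T).$$

Put $C_n(x)=\cos nx$, $W_n=d_{n-1}-2nC_n$ and $\zeta=2n+2\theta_n$. After the replacement, $Z_u$ equals
$$\zeta^{-1}W_n\otimes W_n+W_n\otimes C_n+C_n\otimes W_n+\zeta\,C_n\otimes C_n .$$
The values $\zeta=2n$ and $\zeta=2n+2$ give $Y_{n-1}$ and $Y_n$. In particular,
$$\frac{W_n\otimes W_n}{2n(n+1)}=2\,C_n\otimes C_n-(Y_n-Y_{n-1}).$$
With $\zeta_0=2n+2\cdot1_{u>n^2}$, direct integration gives
$$\int(\zeta_0-\zeta)\,du=0,\qquad\int\Big(\frac1{\zeta_0}-\frac1\zeta\Big)du=\frac{\log(1+1/n)}{2n(n+1)T}.$$
Consequently,
$$Te=\sum_{n\ge1}\log(1+1/n)\,\big(2\cos nx\cos ny-(Y_n-Y_{n-1})\big)+O(1).$$

The cosine series converges in $L^2$ and has mean zero in $y$. It is bounded below, because $\log(1+1/n)=1/n+O(n^{-2})$ and $\sum n^{-1}\cos nz\ge-\log2$. Since $|Y_n|\le\pi/\delta$, summation by parts shows that the other series converges uniformly in $y$ and is $O(1/\delta)$. Both bounds on $e$ follow. □

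**Lemma 14.** *Let $f\in\mathcal D$ and $\bar f=f-f(0)$. For $x>0$,*
$$-Gf(x)=f''(x)-\frac{\bar f(x)}{2\sin^2(x/2)}+\int(j+e)(x,y)\,\bar f(y)\,d\mu(y)+\frac{\log2}T\big(\nu(f)-f(x)\big).\tag{C.1}$$

**Proof.** We have $\operatorname{Var}_\nu f=\frac12\operatorname{Var}_\mu f+\frac14(f(0)-\mu(f))^2$. Hence
$$2A=A_0+\tfrac12v\otimes v,\qquad A_0=e^{-TL},\qquad v=\Psi(0)=2\sum_{k\ge1}e^{-Tk^2}\cos kx .$$
Write $f=\sum f_k\cos kx$. The eigenvalue equation for $A$ shows that $e^{Tk^2}f_k$ is bounded in $k$. So $f$ lies in the domains of both $\log A$ and $\log A_0$. With $v_r=(A_0+r)^{-1}v$, the resolvent formula for a rank-one perturbation gives
$$\big(\log(2A)-\log A_0\big)f=\int_0^\infty\frac{\langle v_r,f\rangle_H}{2+\langle v,v_r\rangle_H}\,v_r\,dr .$$
Substitute $r=e^{-Tu}$. Then $v_r=S_u-1$, the denominator is $1+S_u(0)$, and
$$r\langle v_r,f\rangle_H=\sum_{k\ge1}(1-\theta_k)f_k=-\mu(S_u\bar f).$$
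Since $-G=T^{-1}\log A$ on $H$, we obtain, up to an additive constant,
$$-Gf=f''+\frac{\log2}T\big(\nu(f)-f\big)-\int_{\mathbb R}\int\big(Z_u(\cdot,y)-\tfrac121_{u<0}\big)\bar f(y)\,d\mu(y)\,du .\tag{C.2}$$

The constant is zero because both sides have $\nu$-mean zero. Indeed, $\int Z_u(x,y)\,d\nu(x)=\frac12S_u(y)$. So the last term, with its sign, has mean
$$\frac12\sum_{k\ge1}f_k\int\big(1-\theta_k-1_{u<0}\big)\,du=\frac12\sum_{k\ge1}k^2f_k=-\nu(f'').$$

By the definition of $e$, that term also equals
$$\int e\,\bar f\,d\mu-\sum_{n\ge0}(2n+1)\int Y_n\,\bar f\,d\mu .$$
The series converges rapidly, since $\mu(d_n\bar f)=-\sum_{k>n}f_k$. Now $(2n+1)Y_n=d_n\otimes d_n-Y_n$, and $\sum_n\int Y_n\bar f\,d\mu=\int j\bar f\,d\mu$. Fejér's identity $\sum_{n<k}d_n(x)=(1-\cos kx)/(2\sin^2(x/2))$ gives
$$\sum_{n\ge0}d_n(x)\,\mu(d_n\bar f)=\frac{\bar f(x)}{2\sin^2(x/2)} .$$
Substituting into (C.2) proves (C.1). □

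**Proof of Theorem 4.** By Lemma 13, for large $T$ and all $x>0$,
$$j+e\ge0,\qquad\int(j+e)\,d\mu(y)\le\frac1{2\sin^2(x/2)} .$$
Let $f\in\mathcal D$ be nonnegative, with $f(x)=0$.

If $x>0$, then $f''(x)\ge0$; at $x=\pi$ this uses $f'(\pi)=0$. So (C.1) gives
$$-Gf(x)\ge f(0)\Big(\frac1{2\sin^2(x/2)}-\int(j+e)\,d\mu\Big)\ge0 .$$

If $x=0$, then $\bar f=f\ge0$. Evaluate (C.1) at points tending to $0$. Since $f'(0)=0$, the first two terms cancel in the limit. The integral is nonnegative, and so is the limit of the last term. By continuity, $Gf(0)\le0$.

By Lemma 7, $Q^\nu$ is a reversible Markov semigroup. By Proposition 1, its diffusion distance at time $t$ is $D_t$. □
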